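\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.9truecm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Per}{Per}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title[Approximation of optimal shapes by optimal potentials]{Sharp error bounds for the approximation of\\ shape optimization problems by optimal potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dirichlet shape optimization problems with a linear cost and a volume constraint can be approximated by optimizing a Schr\"odinger potential $V$ under the constraint $\int e^{-\alpha V}dx\le m$. We study the error in the optimal value, in dimension $d\ge2$. It is $O(\sqrt\alpha)$ for all $L^2$ data, whatever their signs, and it is $o(\sqrt\alpha)$ exactly when the optimal value has zero right derivative with respect to the volume. We compute the first order term for smooth data, one of them positive, when the optimal shape is smooth, interior, unique in the relaxed sense and of volume $m$. For potentials bounded by $M$ we construct two smooth right-hand sides on which no constraint $\int\Psi(V)\,dx\le m$ with $\Psi$ nonincreasing can make both errors $o(M^{-1/2})$. When one datum is nonnegative this order is attained by a quadratic $\Psi$, while the best order guaranteed by an exponential is $(\log M/M)^{1/2}$.
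\end{abstract}

\maketitle

\textbf{Keywords:} Schr\"odinger operators, optimal potentials, shape optimization, capacitary measures, error estimates, lower bounds

\medskip\textbf{2020 Mathematics Subject Classification:} 49Q10, 49J45, 35J10, 35B25

\section{Introduction and statement of the problem}\label{sintro}

This paper compares the values of the two optimization problems
\begin{align}
S(m)&=\inf\bigg\{\int_D gu\,dx\ :\ -\Delta u=f\hbox{ in }\O,\ u\in H^1_0(\O),\ \O\subset D\hbox{ open},\ |\O|\le m\bigg\},\label{shape}\\
I_\alpha&=\inf\bigg\{\int_D gu\,dx\ :\ -\Delta u+Vu=f,\ u\in H^1_0(D),\ \int_De^{-\alpha V}dx\le m\bigg\}.\label{pot}
\end{align}
Throughout, $D$ is a bounded open subset of $\R^d$ with $d\ge2$, the volume satisfies $0<m<|D|$, the data $f,g$ belong to $L^2(D)$, and potentials are measurable functions $V:D\to[0,+\infty]$.

The exponential constraint was proposed by Buttazzo, Gerolin, Ruffini and Velichkov \cite{bgrv} in order to recover a shape optimization problem in the limit $\alpha\to0$. Buttazzo, Maestre and Velichkov \cite{bmv} proved that \eqref{pot} has a solution when one of the data has constant sign and the other is arbitrary; for the existence of optimal quasi-open sets in \eqref{shape} see \cite{bv}. In \cite{bmv} problem \eqref{pot} is also solved numerically, with $g=1$, $\alpha=3\cdot10^{-4}$ and the additional bound $V\le10^4$, and the exponential is recommended as a way of computing optimal shapes. No error estimate is given there. Our aim is to find how accurate this method is, and how much could be gained by changing the constraint.

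The closest estimate we know is due to Mazzoleni, Pellacci and Verzini \cite[Theorem 1.4]{mpv}. It concerns a principal eigenvalue in a Neumann box, with a two-valued coefficient of size $M$, and yields an error of order at most $M^{-1/3}$ by allowing the shape some extra volume. Bounded potentials are used to prove existence results in \cite{hmp}. More is known when the domain is fixed: see \cite{bove} for eigenvalues and \cite{cf} for the boundary layer, of width $M^{-1/2}$, in fluid flows. In that setting the error of order $M^{-1/2}$ can be cancelled by shifting or smoothing the potential \cite{hvb}. One may hope that a well designed constraint produces the same cancellation in the optimization problem. We show that this is impossible.

Let $p(m)$ be the perimeter of a ball of volume $m$, and let
$$\beta=\int_0^\infty e^{-x^2-2x}\,dx=0.3789\ldots$$
Our first result, valid with no assumption on the signs of the data or on the optimal shapes, is
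$$0\le S(m)-I_\alpha\le\frac{\|f\|_{L^1}\|g\|_{L^1}}{(1+\beta)\,p(m)}\,\sqrt\alpha\,.$$
The error is $o(\sqrt\alpha)$ if and only if $S$ has zero right derivative at $m$. Suppose next that the data are smooth, that $g>0$, and that all the minimizing sequences of \eqref{shape} $\gamma$-converge to a smooth set $\O\Subset D$ of volume $m$, with Lagrange multiplier $\lambda$. Then
$$I_\alpha=S(m)-(1-\beta)\,\lambda\Per(\O)\sqrt\alpha+o(\sqrt\alpha).$$

The perimeter in this formula depends on the data, which suggests that no fixed correction of the constraint can remove the error. Our main result confirms this. We take $g=1$, as in the simulations of \cite{bmv}, and for every $D$ and $m$ we construct $f_1,f_2\in C_c^\infty(D)$ with the following property. For every large $M$ and {\it every} nonincreasing function $\Psi$, possibly depending on $M$, the class
\be\label{class}
\V(\Psi,M)=\bigg\{V:D\to[0,M]\ :\ \int_D\Psi(V)\,dx\le m\bigg\}
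\ee
misses the value $S(m)$ by at least $cM^{-1/2}$ for one of the two data. For $\Psi(s)=e^{-\alpha s}$ the lower bound improves to $c(\log M/M)^{1/2}$, whatever $\alpha$ is. We prove matching upper bounds for all $f,g\in L^2(D)$ with $g\ge0$. In this sense the method of \cite{bmv} can be improved by a factor $\sqrt{\log M}$, and by no more. All our estimates concern optimal values, not distances between minimizers.

The construction makes use of right-hand sides that change sign: with such data every smooth set $\O\Subset D$ is the unique solution of a problem \eqref{shape}.

Section \ref{srate} contains the estimates for general data, and Section \ref{sfirst} the first order term. In Section \ref{sprescr} we show how to prescribe the optimal shape. Bounded potentials are treated in Section \ref{sbound}.

\section{The rate of convergence}\label{srate}

We write $R_\mu$ for the resolvent of $-\Delta+\mu$ in $H^1_0(D)\cap L^2(\mu)$, where $\mu$ is a capacitary measure, and $R_V$, $R_\O$ when $\mu$ corresponds to a potential or to an open set. The norm of $L^q(D)$ is $\|\cdot\|_q$. The cost is
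$$J(\mu)=\int_DgR_\mu(f)\,dx=\int_DfR_\mu(g)\,dx.$$
Recall that $\mu_n$ $\gamma$-converges to $\mu$ if $R_{\mu_n}(h)\to R_\mu(h)$ in $L^2(D)$ for all $h\in L^2(D)$, or equivalently for $h=1$. We use the following standard facts; a general reference is \cite{bb}.

\begin{itemize}
\item[(a)] If $h\ge0$, then $z=R_\mu(h)$ is nonnegative, decreases when $\mu$ increases, and satisfies $\Delta z+h\ge0$ in $D$. The test function $z\wedge t$, with $t>0$, gives
\be\label{trunc}
\int_{\{z<t\}}|\nabla z|^2dx+\int_Dz\,(z\wedge t)\,d\mu\le t\|h\|_1,\qquad\int_Dz\,d\mu\le\|h\|_1.
\ee
\item[(b)] If $O\subset D$ is open, every capacitary measure that is infinite outside $O$ is a $\gamma$-limit of smooth open sets $\O_n\Subset O$ (see \cite{dmm,bb}; this needs $d\ge2$).
\item[(c)] If $g\ge0$, $w\in H^1_0(D)$, $w\ge0$ and $\Delta w+g\ge0$, then $w=R_\mu(g)$, where $\mu=(\Delta w+g)/w$ on $\{w>0\}$ and $\mu$ is infinite elsewhere (see \cite{cdm}).
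\end{itemize}

By (b), the infimum in \eqref{shape} may be taken over smooth sets $\O\Subset D$. Such a set has the same resolvent as the potential equal to $0$ in $\O$ and to $+\infty$ outside, so $I_\alpha\le S(m)$. By (b) and the outer regularity of the Lebesgue measure,
\be\label{relax}
J(\mu)\ge S(m)\quad\hbox{if $\mu$ is infinite outside a quasi-open set of measure less than $m$.}
\ee

\begin{lemm}\label{lcut}
Let $V$ be a potential, $h\in L^2(D)$, $z=R_V(|h|)$ and $t>0$. Let $\mu$ be equal to $V$ on $\{z>t\}$ and infinite elsewhere. Then $|R_V(h)-R_\mu(h)|\le t$.
\end{lemm}

\begin{proof}
The operator $R_V-R_\mu$ preserves positivity, so it is enough to bound $e=z-R_\mu(|h|)$. Since $0\le e\le z$, the function $(e-t)^+$ is an admissible test function for both equations. Subtracting them we get
$$\int_D|\nabla(e-t)^+|^2dx+\int_DVe\,(e-t)^+dx=0,$$
and therefore $e\le t$.
\end{proof}

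For $0\le y\le1$ we set
$$W(y)=\inf_{s\ge0}\big(sy^2+e^{-s}\big)=y^2(1-\log y^2).$$
Then $W(y)\ge y^2$ and $W(1)=1$. The substitution $y=e^{-s/2}$, an integration by parts and the substitution $s=x^2+2x$ give
\be\label{intW}
2\int_0^1\sqrt{W(y)}\,dy=\int_0^\infty\sqrt{1+s}\;e^{-s}\,ds=1+\beta.
\ee
The next lemma combines \eqref{trunc} with the Modica--Mortola inequality \cite{mod}.

\begin{lemm}\label{llevel}
Let $\int_De^{-\alpha V}dx\le m$, $h\in L^2(D)$ and $z=R_V(|h|)$. Then
$$|\{z>t\}|<m\qquad\hbox{for every }t>\frac{\|h\|_1\sqrt\alpha}{(1+\beta)\,p(m)}.$$
\end{lemm}

\begin{proof}
Let $t>0$ satisfy $|\{z>t\}|\ge m$, and put $y=(z\wedge t)/t$. We multiply the first inequality in \eqref{trunc} by $\alpha/t^2$ and add the constraint. Since $\alpha Vy^2+e^{-\alpha V}\ge W(y)$, we obtain
$$\int_D\big(\alpha|\nabla y|^2+W(y)\big)\,dx\le m+\alpha\|h\|_1/t.$$
The set $\{y=1\}$ contributes at least $m$ to the left-hand side. By the coarea formula, the isoperimetric inequality in $\R^d$ and \eqref{intW},
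$$\frac{\alpha\|h\|_1}t\ge\int_{\{y<1\}}\!\big(\alpha|\nabla y|^2+W(y)\big)dx\ge2\sqrt\alpha\int_0^1\!\sqrt{W(s)}\Per(\{y>s\})\,ds\ge(1+\beta)\,p(m)\sqrt\alpha,$$
which proves the lemma.
\end{proof}

In the rest of the section $F=\|f\|_1\|g\|_1$, and we exclude the trivial case $F=0$. Part i) below is an inequality of the same type as the one in \cite{mpv}. Part ii) goes in the opposite direction.

\begin{lemm}\label{ltwo}
{\rm i)} If $\int_D(1-\alpha V)^+dx\le m$, then $J(V)\ge S(m+\delta)-\alpha F/\delta$ for every $\delta>0$.

{\rm ii)} For $0<\delta\le m/4$ we have
$$I_\alpha\le S(m+\delta)+\frac{6F\delta^3}{\alpha\,p(m-2\delta)^4}.$$
\end{lemm}

\begin{proof}
i) Let $z=R_V(|f|)$ and $t>\alpha\|f\|_1/\delta$. By \eqref{trunc},
$$|\{z>t\}|\le m+\alpha\int_{\{z>t\}}V\,dx\le m+\alpha\|f\|_1/t<m+\delta.$$
Lemma \ref{lcut} and \eqref{relax} give $S(m+\delta)\le J(V)+t\|g\|_1$, and we let $t$ decrease to $\alpha\|f\|_1/\delta$.

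ii) Let $\O\Subset D$ be smooth with $|\O|\le m+\delta$. If $|\O|\le m$, then $I_\alpha\le J(\O)$. Otherwise, let
$$w=R_\O\big(|f|/\|f\|_1+|g|/\|g\|_1\big),$$
and choose $T\ge0$ and a set $E$ of measure $2\delta$ such that $\O\cap\{w<T\}\subset E\subset\O\cap\{w\le T\}$. For $0<t<T$ we have $|\{w>t\}|\ge m-2\delta$. The coarea formula and \eqref{trunc} then give
$$T\,p(m-2\delta)\le\int_{\{0<w<T\}}|\nabla w|\,dx\le(2\delta)^{1/2}(2T)^{1/2},$$
that is $T\le4\delta/p(m-2\delta)^2$. Let $V=0$ in $\O\setminus E$, $V=(\log2)/\alpha$ in $E$, and $V=+\infty$ outside $\O$. Then $\int_De^{-\alpha V}dx=|\O|-\delta\le m$, and
$$|J(V)-J(\O)|=\bigg|\int_EVR_\O(f)R_V(g)\,dx\bigg|\le\frac{\log2}\alpha\int_E\frac{Fw^2}4\,dx\le\frac{(8\log2)F\delta^3}{\alpha\,p(m-2\delta)^4}.$$
Since $8\log2<6$, the conclusion follows by taking the infimum over $\O$.
\end{proof}

\begin{theo}\label{trate}
For all nonzero $f,g\in L^2(D)$ and all $\alpha>0$,
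\be\label{upper}
0\le S(m)-I_\alpha\le\frac{F\sqrt\alpha}{(1+\beta)\,p(m)}.
\ee
Moreover, setting $\lambda_*=\liminf_{\delta\to0^+}\big(S(m)-S(m+\delta)\big)/\delta$, we have
\be\label{lower}
\liminf_{\alpha\to0}\frac{S(m)-I_\alpha}{\sqrt\alpha}\ge\frac{\lambda_*^{3/2}\,p(m)^2}{7\sqrt F}.
\ee
The function $S$ is locally Lipschitz in $(0,|D|)$, and $S(m)-I_\alpha=o(\sqrt\alpha)$ if and only if $S$ has zero right derivative at $m$.
\end{theo}

\begin{proof}
Estimate \eqref{upper} follows from Lemmas \ref{lcut} and \ref{llevel} with $h=f$, together with \eqref{relax}. Put $\Theta(\delta)=S(m)-S(m+\delta)\ge0$. Since $e^{-s}\ge(1-s)^+$, Lemma \ref{ltwo} gives, for $0<\delta\le m/4$,
\be\label{sandw}
\Theta(\delta)-\frac{6F\delta^3}{\alpha\,p(m-2\delta)^4}\le S(m)-I_\alpha\le\Theta(\delta)+\frac{\alpha F}\delta.
\ee
The left inequality with $\alpha=\delta^2$ and \eqref{upper} show that $\Theta(\delta)\le C\delta$, locally uniformly in $m$. Now take $\delta=L\sqrt\alpha$ in \eqref{sandw}, with $L>0$ fixed:
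$$L\,\frac{\Theta(\delta)}\delta-\frac{6FL^3}{p(m)^4}+o(1)\le\frac{S(m)-I_\alpha}{\sqrt\alpha}\le L\,\frac{\Theta(\delta)}\delta+\frac FL.$$
If $\lambda_*>0$, the choice $L^2=\lambda_*p(m)^4/(18F)$ yields \eqref{lower}. If the middle term tends to zero, letting $L\to0$ shows that $\Theta(\delta)=o(\delta)$. The converse follows by letting $L\to\infty$.
\end{proof}

\begin{rema}
By the Faber--Krahn inequality $S(0^+)=0$. Hence, unless $S$ vanishes identically in $(0,|D|)$, we have $S'(m)<0$ for a set of volumes $m$ of positive measure. For all these volumes the error is exactly of order $\sqrt\alpha$, however smooth the data are.
\end{rema}

\section{The first order term}\label{sfirst}

In this section $f,g\in C^\infty(\R^d)$, $g>0$ in $D$, and we assume:
\begin{itemize}
\item[(U)] there is a smooth open set $\O\Subset D$, with $|\O|=m$, to which every minimizing sequence of \eqref{shape} $\gamma$-converges.
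\end{itemize}
Examples are given in Theorem \ref{tprescr}. We put $u=R_\O(f)$, $v=R_\O(g)$ and $P=\Per(\O)$. The derivative of $J$ along a vector field $\xi$ is $\int_{\partial\O}(\nabla u\cdot\nabla v)\,\xi\cdot n$ (see \cite{bv}). By optimality there is then $\lambda\ge0$ such that $\nabla u\cdot\nabla v=-\lambda$ on $\partial\O$.

\begin{lemm}\label{lleft}
As $\delta\to0^+$ we have $S(m-\delta)\ge S(m)+\lambda\delta+o(\delta)$.
\end{lemm}

\begin{proof}
Fix $\xi\in C_c^\infty(D;\R^d)$ with $\int_\O\dv\xi\,dx=1$, and let $\Phi_s=Id+s\xi$. For an open set $O\subset D$ write $u_O=R_O(f)$ and $v_O=R_O(g)$. Pulling the equation back to $O$ gives, uniformly in $O$,
$$J(\Phi_s(O))=J(O)+s\,\mathcal L(O)+\mathcal O(s^2),\qquad|\Phi_s(O)|=|O|+s\int_O\dv\xi\,dx+\mathcal O(s^2),$$
where
$$\mathcal L(O)=\int_D\Big(\big(\nabla\xi+\nabla\xi^T-(\dv\xi)Id\big)\nabla u_O\cdot\nabla v_O+\dv(f\xi)\,v_O+\dv(g\xi)\,u_O\Big)dx.$$
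In particular $\mathcal L(\O)=-\lambda$.

Take open sets $O_\delta$ with $|O_\delta|\le m-\delta$ and $J(O_\delta)\le S(m-\delta)+\delta^2$. Since $S$ is continuous, they $\gamma$-converge to $\O$. The Dirichlet integrals of the states converge too, so the states converge strongly in $H^1_0(D)$ and $\mathcal L(O_\delta)\to-\lambda$. Since $v>0$ in $\O$ and $|O_\delta|\le|\O|$, we also have $\one_{O_\delta}\to\one_\O$ in $L^1$. Thus, for fixed $0<\theta<1$ and small $\delta$, the set $\Phi_{\theta\delta}(O_\delta)$ has measure at most $m$. It follows that $S(m)\le S(m-\delta)-\theta\lambda\delta+o(\delta)$, and we let $\theta\to1$.
\end{proof}

\begin{theo}\label{tfirst}
Let $f,g\in C^\infty(\R^d)$ with $g>0$ in $D$, and assume {\rm(U)}. Then, as $\alpha\to0$,
$$I_\alpha=S(m)-(1-\beta)\,\lambda\Per(\O)\sqrt\alpha+o(\sqrt\alpha).$$
\end{theo}

\begin{proof}
Put $\eps=\sqrt\alpha$. By the Hopf lemma we can fix a positive function $b\in C^\infty(\R^d)$ that is harmonic in $\O$ and equals $|\nabla v|$ on $\partial\O$. Green's formula gives
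\be\label{green}
\int_\O fb\,dx=-\lambda P,\qquad\int_\O\Big(\frac gb-\nabla v\cdot\nabla\frac1b\Big)dx=P.
\ee

{\it Step 1. Construction of a good potential.} Let $\varphi(t)=1+t$ for $t\ge0$ and $\varphi(t)=e^{t-t^2/2}$ for $t\le0$. This function is $C^2$ and convex, $0<\varphi'\le1$, and
\be\label{phi}
\varphi''=(t^2-2t)\varphi=-t\,(\varphi+\varphi')\qquad\hbox{for }t\le0.
\ee
Extend $v/b$ from $\overline\O$ to a smooth function $\zeta$ on a neighborhood $U\Subset D$. Since $|\nabla\zeta|=1$ on $\partial\O$, we may suppose that $\zeta<0$ and $|\nabla\zeta|\ge1/2$ in $U\setminus\overline\O$. Let $\chi\in C^\infty_c(U)$, with $0\le\chi\le1$, be equal to $1$ on an open set $U_0\supset\overline\O$. Fix $\beta'>\beta$ and define
$$t=\zeta/\eps-\beta',\qquad w=\eps\chi b\,\varphi(t).$$
In $U_0$ we have
$$\Delta w=\eps^{-1}b\,\varphi''(t)|\nabla\zeta|^2+\varphi'(t)\big(\Delta(b\zeta)-\zeta\Delta b\big)+\eps\varphi(t)\Delta b.$$
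We claim that, for small $\eps$,
\be\label{subsol}
\Delta w+g\ge(1-C\eps)\,\eps^{-1}b\,\varphi''(t)|\nabla\zeta|^2\qquad\hbox{on }\{w>0\}.
\ee
In $\O$ this holds because $\Delta b=0$, $\Delta(b\zeta)=-g$ and $\varphi'\le1$. In $U_0\setminus\O$ it follows from \eqref{phi}, since $t\le-\beta'$ there. On the rest of the support of $\chi$, both $\Delta w$ and the right-hand side tend to zero uniformly, while $g$ is bounded away from zero.

Let $V=(\Delta w+g)/w$ on $\{w>0\}$ and $V=+\infty$ elsewhere. Then $V\ge0$ and $w=R_V(g)$. By \eqref{subsol}, $\alpha V\ge(1-C\eps)|\nabla\zeta|^2(t^2-2t)$ where $t<0$. The coarea formula and dominated convergence give
$$\int_De^{-\alpha V}dx\le|\{\zeta\ge\beta'\eps\}|+\beta P\eps+o(\eps)=m-(\beta'-\beta)P\eps+o(\eps),$$
so $V$ is admissible for small $\eps$. The functions $(w-v)/\eps$ are uniformly bounded and converge a.e. to $(1-\beta')b\one_\O$. By \eqref{green},
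$$I_\alpha\le\int_Dfw\,dx=S(m)-(1-\beta')\lambda P\eps+o(\eps).$$
Letting $\beta'\to\beta$ gives one of the two inequalities.

{\it Step 2. A level set of a nearly optimal state.} Let now $V$ be admissible with $J(V)\le I_\alpha+\alpha$, and let $v_\alpha=R_V(g)$. By Lemmas \ref{lcut} and \ref{llevel} with $h=g$, and by (b), there are open sets $\O_\alpha$ with $|\O_\alpha|<m$ and $\|R_{\O_\alpha}(g)-v_\alpha\|_2\to0$. These sets are minimizing for \eqref{shape}. By (U), $v_\alpha\to v$ in $L^2(D)$, and hence weakly in $H^1_0(D)$.

Put $z=v_\alpha/b$ and $y=(z\wedge\eps)/\eps$. We test the equation of $v_\alpha$ with $y/b$. Using $z\nabla y=\frac\eps2\nabla(y^2)$ we find
$$\eps\int_D|\nabla y|^2dx+\int_DVzy\,dx=N_\alpha:=\int_Dy\Big(\frac gb-\nabla v_\alpha\cdot\nabla\frac1b\Big)dx+\frac\eps2\int_Dy^2\Delta(\log b)\,dx.$$
Since $z\ge\eps y$, multiplying by $\eps$ and adding the constraint yields
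\be\label{mm}
\int_D\big(\eps^2|\nabla y|^2+W(y)\big)\,dx\le m+\eps N_\alpha.
\ee
The numbers $N_\alpha$ are bounded, and $|\O\setminus\{y=1\}|\to0$ because $v>0$ in $\O$. Hence \eqref{mm} gives $\int_{D\setminus\O}W(y)\,dx\to0$, and so $y\to\one_\O$ in $L^2(D)$. By \eqref{green}, $N_\alpha\to P$.

Let $H(y)=2\int_0^y\sqrt W$. By \eqref{intW} and the lower semicontinuity of the total variation,
$$\int_{\{y<1\}}\big(\eps^2|\nabla y|^2+W(y)\big)\,dx\ge\eps\int_D|\nabla H(y)|\,dx\ge(1+\beta)P\eps+o(\eps).$$
Inserting this in \eqref{mm} we obtain
\be\label{smallset}
|\{z\ge\eps\}|\le m-\beta P\eps+o(\eps).
\ee

{\it Step 3. Comparison with a shape.} Let $r=R_D\big(\eps|\Delta b|\one_{\{z>\eps\}}\big)\ge0$. Since $\Delta b=0$ in $\O$ and $|\{z>\eps\}\setminus\O|\to0$, we have $\|r\|_2=o(\eps)$. Define
$$w_1=(v_\alpha-\eps b)^+=v_\alpha-\eps by,\qquad w_2=(w_1-r)^+.$$
Kato's inequality gives $\Delta w_1\ge-(g+\eps|\Delta b|)\one_{\{z>\eps\}}$, and then $\Delta w_2+g\ge0$. Moreover $\{w_2>0\}\subset\{z>\eps\}$ and $|w_2-w_1|\le r$. For $0<\beta'<\beta$ and small $\eps$, we deduce from (c), \eqref{relax}, \eqref{smallset} and \eqref{green} that
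$$S(m-\beta'P\eps)\le\int_Dfw_2\,dx=J(V)-\eps\int_\O fb\,dx+o(\eps)=I_\alpha+\lambda P\eps+o(\eps).$$
Lemma \ref{lleft} now gives $I_\alpha\ge S(m)-(1-\beta')\lambda P\eps+o(\eps)$, and we let $\beta'\to\beta$.
\end{proof}

\begin{rema}
Step 1 uses the optimality of $\O$ but not its uniqueness. Let $\O\Subset D$ be a ball of volume $m$, let $g$ be a Gaussian with the same center, and let $f=-g$. Then $\O$ is optimal by Schwarz symmetrization, and $\lambda P=\big(\int_\O g\,dx\big)^2/p(m)$. Taking narrower and narrower Gaussians, we see that the constant $1/(1+\beta)=0.725\ldots$ in \eqref{upper} cannot be replaced by any number smaller than $1-\beta=0.621\ldots$, in any dimension.
\end{rema}

\section{Prescribing the optimal shape}\label{sprescr}

Here $g=1$. In view of (a), the functions $R_\mu(1)$ belong, for every open set $Q\subset D$, to
$$\mathcal K(Q)=\big\{w\in H^1(Q)\ :\ w\ge0,\ \nu_w:=\Delta w+1\ge0\big\}.$$
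We show that on this convex set the nonconvex functional $|\{w>0\}|$ has a supporting affine function at the torsion function of any smooth set. The proof uses a completion of the square, as is usual in calibration arguments.

\begin{lemm}\label{lcal}
Let $Q\subset\R^d$ be bounded and open, let $\omega\Subset Q$ be a nonempty smooth open set, and let $v=R_\omega(1)$. There exist $f\in C_c^\infty(Q)$, an open set $G$ with $\omega\Subset G\Subset Q$, and $c_0>0$ such that, for every $w\in\mathcal K(Q)$,
\be\label{cal}
|G\cap\{w>0\}|-|\omega|+\int_Qf(w-v)\,dx\ge\min\bigg\{1,\ c_0\int_Gw\,d\nu_w+\int_\omega(w-v)^2dx\bigg\}.
\ee
\end{lemm}

\begin{proof}
{\it Step 1.} The function $e=(v-w)^+$ belongs to $H^1_0(\omega)$ and $e\le v$. Testing the equation $\Delta(w-v)=\nu_w$ in $\omega$ with $ve$, we get
$$\int_\omega\Big(v|\nabla e|^2+\frac{e^2}2\Big)dx=\int_\omega ve\,d\nu_w\le\int_Qv^2\,d\nu_w=\int_\omega\Delta(v^2)(w-v)\,dx.$$
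The last equality holds because $v^2\in C^{1,1}_c(Q)$ and $\nu_v(\omega)=0$. We have $e=v$ and $\nabla e=\nabla v$ a.e. on $\{w=0\}$, and $|\nabla v|^2+v/2$ is bounded away from zero in $\omega$ by the Hopf lemma. Hence
\be\label{zeroset}
0\le\int_{\omega\cap\{w=0\}}v\,dx\le C\int_\omega\Delta(v^2)(w-v)\,dx.
\ee

{\it Step 2.} Choose a nonnegative $\rho\in C_c^\infty(Q)$ with $-\Delta\rho=2$ in $\omega$ and $\rho=|\nabla v|^{-2}$ on $\partial\omega$, and let $\Sigma$ be its support. Since $\rho>0$ on $\overline\omega$, there are $G$ and $c_0>0$ with $\omega\Subset G\Subset Q$ and $\rho\ge c_0$ in $G$. Let $X$ be a Lipschitz vector field, compactly supported in $G$, such that $X=\nabla v$ in $\omega$ and $\rho|X|^2\le1$ outside $\omega$. Outside $\omega$ one can take $-\rho^{-1/2}\nabla\mathrm{dist}(\cdot,\omega)$ multiplied by a cutoff function. We have
$$\int_Q\rho w\,d\nu_w=\int_Q\Big(-\rho|\nabla w|^2+\frac12w^2\Delta\rho+\rho w\Big)dx,\qquad|\nabla w|^2\ge2X\cdot\nabla w-|X|^2\one_{\{w>0\}}.$$
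Therefore
$$\int_Q\rho w\,d\nu_w\le\int_{\{w>0\}}\rho|X|^2dx+\int_Q\Big(\big(\rho+2\dv(\rho X)\big)w+\frac12w^2\Delta\rho\Big)dx.$$
For $w=v$ this is an equality, and both sides vanish. Subtracting that equality, and writing $w^2-v^2=(w-v)^2+2v(w-v)$ in $\omega$, we obtain
\[\begin{split}
\int_Q\rho w\,d\nu_w+\int_\omega(w-v)^2dx\le{}&|G\cap\{w>0\}|-|\omega|+\int_{\omega\cap\{w=0\}}\big(1-\rho|\nabla v|^2\big)dx\\
&+\int_\omega\big(\rho+2\dv(\rho\nabla v)-2v\big)(w-v)\,dx+C_1\int_{\Sigma\setminus\omega}(w+w^2)\,dx.
\end{split}\]
The smooth function $1-\rho|\nabla v|^2$ vanishes on $\partial\omega$, so it is at most $Cv$ in $\omega$. Set
$$f_K=K\Delta(v^2)+\rho+2\dv(\rho\nabla v)-2v\in C^\infty(\overline\omega).$$
By \eqref{zeroset}, for all large $K$, and with $C_1$ independent of $K$,
\be\label{almost}\begin{split}
c_0\int_Gw\,d\nu_w+\int_\omega(w-v)^2dx\le{}&|G\cap\{w>0\}|-|\omega|\\
&+\int_\omega f_K(w-v)\,dx+C_1\int_{\Sigma\setminus\omega}(w+w^2)\,dx.
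\end{split}\ee

{\it Step 3.} Take an open set $Q_1$ with $\Sigma\subset Q_1\Subset Q$, and a nonnegative $\chi\in C_c^\infty(Q\setminus\overline\omega)$ equal to $1$ near $\partial Q_1$. The function $w+|x|^2/(2d)$ is subharmonic, so the maximum principle and the mean value inequality give
$$\sup_{Q_1}w\le C_2(1+a),\qquad\hbox{where }a=\int_Q\chi w\,dx.$$
On $\partial\omega$ we have $\Delta(v^2)=2|\nabla v|^2>0$. We may thus fix $K$ so large that $f_K>C_3:=C_1(1+2C_2)$ on $\partial\omega$. Extend $f_K$ to a function $\tilde f\in C_c^\infty(Q_1)$ which is nonnegative outside $\omega$ and at least $C_3$ on $\Sigma\setminus\omega$. Finally, let $f=\tilde f+K'\chi$ with $K'>0$.

If $a\le1$, then $C_1(w+w^2)\le\tilde fw$ on $\Sigma\setminus\omega$, and \eqref{cal} follows from \eqref{almost}. If $a>1$, the left-hand side of \eqref{cal} is at least $(K'-C)a$, with $C$ independent of $w$ and $K'$. It is then enough to take $K'=C+1$.
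\end{proof}

\begin{theo}\label{tprescr}
Let $g=1$ and let $\O\Subset D$ be a smooth open set of volume $m$. There is $f\in C_c^\infty(D)$ for which {\rm(U)} holds with this set $\O$ and with $\lambda=1$.
\end{theo}

\begin{proof}
Take $f$ from Lemma \ref{lcal} with $Q=D$ and $\omega=\O$. Applying \eqref{cal} to $w=R_O(1)$ shows that $\O$ minimizes $J(O)+|O|$ among all open sets $O\subset D$. Thus $J(\O)=S(m)$ and $\lambda=1$. If $(O_n)$ is a minimizing sequence for \eqref{shape}, then \eqref{cal} gives $R_{O_n}(1)\to v$ in $L^2(\O)$. This implies $|\O\setminus O_n|\to0$, and so $|O_n\setminus\O|\to0$. The functions $R_{O_n}(1)$ are uniformly bounded, hence they converge to $v$ in $L^2(D)$.
\end{proof}

\begin{rema}
The function $f$ changes sign: it is positive on $\partial\omega$, while \eqref{cal} with $w=0$ gives $\int_Qfv\,dx<0$.
\end{rema}

\section{Bounded potentials}\label{sbound}

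Let $\Psi:[0,M]\to[0,+\infty]$ be nonincreasing. We denote by $I(\Psi,M)$ the infimum of $J$ over the class \eqref{class}, with the value $+\infty$ if the class is empty.

\subsection{Upper bounds}

\begin{theo}\label{tupper}
Let $f,g\in L^2(D)$ with $g\ge0$. There is a constant $C$ such that, for large $M$,
\[\begin{aligned}
|I(\Psi,M)-S(m)|&\le CM^{-1/2}&&\hbox{if }\Psi(s)=(1-s/M)^2,\\
|I(\Psi,M)-S(m)|&\le C\Big(\frac{\log M}M\Big)^{1/2}&&\hbox{if }\Psi(s)=e^{-\alpha s}\hbox{ with }\alpha=\frac{\log M}{2M}.
\end{aligned}\]
\end{theo}

\begin{proof}
Set $\alpha=2/M$ in the first case. Then $(1-\alpha s)^+\le\Psi(s)\le1$ and $\Psi(M)\le M^{-1/2}$ in both cases. Lemma \ref{ltwo} i) with $\delta=\sqrt\alpha$, and the local Lipschitz continuity of $S$, give $I(\Psi,M)\ge S(m)-C\sqrt\alpha$.

Conversely, let $\O$ be open with $|\O|\le m-|D|\Psi(M)$, and let $v=R_\O(g)$. The measure $\nu=\Delta v+g$ is nonnegative and $\|\nu\|_{H^{-1}}\le C\|g\|_2$. Let $e\in H^1_0(D)$ solve $-\Delta e+Me=\nu$. Then $e\ge0$, and testing with $e$ gives $M\|e\|_2^2\le C\|g\|_2^2$. Define
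$$V=\frac{Me}{v+e}\quad\hbox{on }\{v>0\},\qquad V=M\quad\hbox{elsewhere}.$$
We have $V(v+e)=Me$, so $R_V(g)=v+e$. Since $V=M$ a.e. outside $\O$, this potential belongs to $\V(\Psi,M)$. Thus $I(\Psi,M)\le J(\O)+CM^{-1/2}$, and
\[I(\Psi,M)\le S\big(m-|D|\Psi(M)\big)+CM^{-1/2}\le S(m)+CM^{-1/2}.\qedhere\]
\end{proof}

\subsection{Lower bounds}

From now on $g=1$, and $J_i$, $S_i$, $I_i$ stand for $J$, $S(m)$, $I$ with the right-hand side $f_i$. Let $V_*:(0,|D|)\to[0,M]$ be the nondecreasing rearrangement of $V$. The constraint in \eqref{class} depends only on $V_*$, and the two problems will be linked by the condition
\be\label{H}
\int_0^{|D|}V_*(s)\big((m+\delta-\eta-s)^+\big)^2ds\le A\delta.
\ee
We first show that a potential whose cost for $f_1$ is at most $S_1+\eta$ satisfies \eqref{H} for some $\delta$. We then rearrange it along a much larger boundary, and obtain a cost for $f_2$ that is too low.

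Fix a smooth open set $\omega\Subset D$ of volume $m$. Let $f_1$, $G$, $c_0$ be given by Lemma \ref{lcal} with $Q=D$, so that $S_1=J_1(\omega)$.

\begin{lemm}\label{lfirst}
There are constants $A_1,\Lambda>0$ with the following property. Let $\eta>0$, let $V$ be a bounded potential with $J_1(V)\le S_1+\eta$, and let $z=R_V(1)$. Then there is $\delta\in[0,|D|]$ such that \eqref{H} holds with $A=A_1$, and
\be\label{distr}
|G\cap\{z>t\}|\ge m+\delta-\eta-\Lambda t\qquad\hbox{for all }t\ge0.
\ee
\end{lemm}

\begin{proof}
Fix $0<c_1\le c_0$ such that $c_1\int_DR_D(1)\,dx\le\min\{1,|D|\}$, and set
$$\delta=c_1\int_GVz^2dx.$$
Since $\int_DVz^2dx\le\int_Dz\,dx$, we have $\delta\le\min\{1,|D|\}$. The function $w=(z-t)^+$ is continuous and belongs to $\mathcal K(D)$, and $\nu_w=Vz\,dx$ on the open set $\{z>t\}$. Hence the right-hand side of \eqref{cal} is at least
$$c_1\int_GVz\,(z-t)^+dx\ge\delta-c_1t|D|,$$
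where we used \eqref{trunc}. On the other hand $\int_Df_1w\,dx\le S_1+\eta+t\|f_1\|_1$. This proves \eqref{distr} with $\Lambda=\|f_1\|_1+c_1|D|$.

By \eqref{distr}, the nonincreasing rearrangement $y^*$ of $y=z\one_G$ satisfies $\Lambda y^*(s)\ge(m+\delta-\eta-s)^+$. The Hardy--Littlewood inequality $\int_0^{|D|}V_*(y^*)^2ds\le\int_DVy^2dx$ then gives \eqref{H} with $A_1=\Lambda^2/c_1$.
\end{proof}

\begin{lemm}\label{lsecond}
For every $A>0$ there are $f_2\in C_c^\infty(D)$, $c_2>0$ and $M_0$ with the following property. Let $M\ge M_0$, $\eta>0$, and let $\Psi$ be nonincreasing with $I_2(\Psi,M)\ge S_2-\eta$. If \eqref{H} holds for some $V\in\V(\Psi,M)$ and some $\delta\in[0,|D|]$, then
$$\eta\ge c_2\big(\delta+M^{-1/2}\big).$$
\end{lemm}

\begin{proof}
{\it Step 1. The function $f_2$.} Fix $0<\kappa<1$ with $(1+\kappa)^dm<|D|$. Take finitely many disjoint balls in the unit cube, of total volume larger than $(1+\kappa)^dm/|D|$. Copy them in all the cubes of a fine grid that are contained in $D$, and reduce all the radii by a common factor until the total volume is $m$. We obtain, for arbitrarily small $r$, balls $B_{r_i}(x_i)$ such that
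$$\sum_i|B_{r_i}|=m,\qquad r\le r_i\le Lr,$$
and such that the balls $B_{(1+\kappa)r_i}(x_i)$ are disjoint and contained in $D$. The constant $L$ does not depend on $r$. The total perimeter $P=\sum_i\Per(B_{r_i})$ is at least $dm/(Lr)$. We shall fix $r$ at the end. Below, the constants $c,C$ are independent of $r$, while $M_0$ and the remainders $O(\cdot)$ may depend on $r$. None of them depends on $\Psi$, $V$, $\delta$, $\eta$ or $M$.

Let $f_0$ be given by Lemma \ref{lcal} with $\omega=B_1$ and $Q=B_{1+\kappa}$, and set
$$f_2(x)=\sum_i\frac1{r_i^2}\,f_0\Big(\frac{x-x_i}{r_i}\Big),\qquad j(R)=\int f_0(x)\,\frac{(R^2-|x|^2)^+}{2d}\,dx.$$
Given an open set $O\subset D$, apply \eqref{cal} to the functions $r_i^{-2}R_O(1)(x_i+r_ix)$, multiply by $r_i^d$ and sum. This gives $|O|-m+J_2(O)\ge j(1)\sum_ir_i^d$, with equality for the union of the balls. Hence
$$S_2=j(1)\sum_ir_i^d.$$
Again by \eqref{cal}, the $C^1$ function $j(R)+|B_R|$ has a minimum at $R=1$, so $j'(1)=-\Per(B_1)$. Fix $0<\sigma_0<\kappa/4$ such that $(1+\sigma_0)^{d-1}\le2$ and $j'\le-\Per(B_1)/2$ on $[1,1+2\sigma_0]$. We put
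$$\eps=M^{-1/2},\qquad\theta=\min\Big\{\frac14,\frac{\sigma_0dm}{L|D|}\Big\},\qquad\sigma=\frac{\theta\delta}P-\frac\eps2,$$
and note that $0\le\theta\delta/P\le\sigma_0r$. We may assume that
\be\label{etasmall}
\eta\le\delta/2+P\eps/8,
\ee
since otherwise there is nothing to prove.

{\it Step 2. A two-valued potential.} Let $\O_t=\bigcup_iB_{r_i+t}(x_i)$, where balls of nonpositive radius are omitted, and let $\tau(x)=|x-x_i|-r_i$ in the $i$-th ball. Set $V_0=M\one_{D\setminus\O_\sigma}$ and $v_0=R_{V_0}(1)$.

The decaying solution of $-\Delta\phi+M\one_{\R^d\setminus B_R}\phi=\one_{B_R}$ in $\R^d$ is explicit. Outside $B_R$ it is a multiple of $|x|^{1-d/2}K_{d/2-1}(|x|/\eps)$, where $K_\nu$ is the modified Bessel function, and inside $B_R$ it is
$$\phi_R(x)=\frac{R^2-|x|^2}{2d}+\frac{\eps R}d\,\frac{K_{d/2-1}(R/\eps)}{K_{d/2}(R/\eps)}=\frac{(R+\eps)^2-|x|^2}{2d}+O(\eps^2).$$
Outside $B_R$ we have $\phi_R+\eps|\nabla\phi_R|=O\big(\eps e^{-(|x|-R)/\eps}\big)$. These estimates are uniform for $r/2\le R\le2Lr$.

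Let $\Phi=\sum_i\chi_i\phi_{r_i+\sigma}(\cdot-x_i)$, where $\chi_i\in C_c^\infty(B_{(1+\kappa)r_i}(x_i))$ equals $1$ on $B_{(1+\kappa/2)r_i}(x_i)$. Then $(-\Delta+V_0)(v_0-\Phi)$ equals $V_0/M$ up to an exponentially small error. Since $0\le R_{V_0}(V_0)\le1$, we get $v_0=\Phi+O(\eps^2)$ uniformly in $D$. For large $M$ it follows that
\be\label{point}
v_0\le Cr\,(\sigma-\tau+\eps)\qquad\hbox{in }\O_\sigma,
\ee
and, since $0<\sigma+\eps\le2\sigma_0r$,
\be\label{gain}
J_2(V_0)=\sum_ir_i^d\,j\Big(1+\frac{\sigma+\eps}{r_i}\Big)+O(\eps^2)\le S_2-\frac P2(\sigma+\eps)+O(\eps^2)\le S_2-\frac{\theta\delta}2-\frac{P\eps}8.
\ee

{\it Step 3. Rearranging $V$.} Let $a(t)=|\O_t|$, and define
$$\widetilde V=V_*\circ a\circ\tau\quad\hbox{in }\O_\sigma,\qquad\widetilde V=M\quad\hbox{in }D\setminus\O_\sigma.$$
The map $a\circ\tau$ sends the Lebesgue measure of $\O_\sigma$ to that of $(0,a(\sigma))$. Since $\Psi$ is nonincreasing and $V_*\le M$, we have $\widetilde V\in\V(\Psi,M)$.

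For large $M$ we have $P/2\le a'\le2P$ on $[-\eps,\sigma_0r]$. Hence $a(\sigma)\le m+2\theta\delta-P\eps/4$, and \eqref{etasmall} gives $m+\delta-\eta-a(\sigma)\ge P\eps/8$. Moreover $a'\ge2^{1-d}P$ on $[-r/2,\sigma]$, so that $a(\sigma)-a(t)\ge cP(\sigma-t)$ for $-Lr\le t\le\sigma$. Adding these two inequalities we find
\be\label{dist}
m+\delta-\eta-a(\tau)\ge cP\,(\sigma-\tau+\eps)\qquad\hbox{in }\O_\sigma.
\ee
Let $\tilde v=R_{\widetilde V}(1)$. Then $0\le\tilde v\le v_0$ and $\int_D(v_0-\tilde v)\,dx=\int_{\O_\sigma}\widetilde V\tilde vv_0\,dx$. Using $\|f_2\|_\infty\le Cr^{-2}$, and then \eqref{point}, \eqref{dist} and \eqref{H}, we obtain
$$|J_2(\widetilde V)-J_2(V_0)|\le\frac C{r^2}\int_{\O_\sigma}\widetilde Vv_0^2\,dx\le\frac C{P^2}\int_0^{a(\sigma)}V_*(s)(m+\delta-\eta-s)^2ds\le\frac{CA\delta}{P^2}.$$
We now fix $r$ so small that $CA/P^2\le\theta/4$, and then $M_0$ large enough for the previous estimates. By \eqref{gain},
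$$S_2-\eta\le I_2(\Psi,M)\le J_2(\widetilde V)\le S_2-\theta\delta/4-P\eps/8.$$
The lemma follows with $c_2=\min\{\theta/4,P/8\}$.
\end{proof}

The two lemmas together give our main result.

\begin{theo}\label{tmain}
Let $D\subset\R^d$ be a bounded open set, $d\ge2$, $0<m<|D|$ and $g=1$. There exist $f_1,f_2\in C_c^\infty(D)$, $c>0$ and $M_0$ such that, for every $M\ge M_0$ and every nonincreasing function $\Psi:[0,M]\to[0,+\infty]$,
\be\label{barrier}
\max_{i=1,2}\big|I_i(\Psi,M)-S_i\big|\ge cM^{-1/2}.
\ee
If $\Psi(s)=e^{-\alpha s}$, with any $\alpha>0$, then
\be\label{barrierexp}
\max_{i=1,2}\big|I_i(\Psi,M)-S_i\big|\ge c\Big(\frac{\log M}M\Big)^{1/2}.
\ee
\end{theo}

\begin{proof}
Let $f_1$, $A_1$, $\Lambda$ be as in Lemma \ref{lfirst}, and put
$$L_1=\frac{|D|\,(1+\Lambda+|D|)}{|D|-m},\qquad A=\max\big\{A_1,(4L_1+2)^3\big\}.$$
Let $f_2$ and $c_2\le1$ be given by Lemma \ref{lsecond} for this $A$. We may suppose that the maximum in \eqref{barrier} is finite; let $\eta$ be any larger number. There is then $V\in\V(\Psi,M)$ with $J_1(V)\le S_1+\eta$. By Lemma \ref{lfirst} it satisfies \eqref{H}, and Lemma \ref{lsecond} gives $\eta\ge c_2M^{-1/2}$. This proves \eqref{barrier}.

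Let now $\Psi(s)=e^{-\alpha s}$ and $q=e^{-\alpha M}$. For the same $V$, let $E=\{R_V(1)>\sqrt\alpha\}$. By \eqref{distr} and \eqref{trunc},
$$|E|\ge m-\eta-\Lambda\sqrt\alpha,\qquad\alpha\int_EV\,dx\le|D|\sqrt\alpha.$$
Integrating the inequality $e^{-\alpha V}\ge q+(1-q-\alpha V)\one_E$ we get $q(|D|-m)\le\eta+(\Lambda+|D|)\sqrt\alpha$, and so
\be\label{qbound}
q|D|\le L_1\big(\eta+\sqrt\alpha\big).
\ee
Set $\delta_0=\min\{m/(4L_1+1),|D|-m\}$ and $\delta=\min\{\sqrt\alpha,\delta_0\}$. We claim that, for large $M$,
\be\label{claim}
\eta\ge c_2\delta.
\ee
We may assume $\eta\le\delta$. Then $q|D|\le2L_1\delta$: this follows from \eqref{qbound} if $\delta=\sqrt\alpha$, and from $q\le e^{-\delta_0^2M}$ otherwise. Thus $\ell=q|D|+\delta$ is at most $(2L_1+1)\delta$. By the choice of $\delta_0$ there is a potential $U$ equal to $0$ on a set of measure $m+\delta-2\ell$, to $\min\{M,(\log2)/\alpha\}$ on a further set of measure $2\ell$, and to $M$ on the rest of $D$. It satisfies
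$$\int_De^{-\alpha U}dx\le(m+\delta-2\ell)+\ell+q|D|=m,\qquad\int_0^{|D|}U_*(s)\big((m+\delta-s)^+\big)^2ds\le\frac{(2\ell)^3}\alpha\le A\delta.$$
So $U\in\V(\Psi,M)$ and \eqref{H} holds for $U$, and Lemma \ref{lsecond} gives \eqref{claim}.

If $\alpha\ge(\log M)/(4M)$, then \eqref{barrierexp} follows from \eqref{claim}. Otherwise $q\ge M^{-1/4}$, and \eqref{qbound} gives
$$\eta\ge\frac{|D|}{L_1}M^{-1/4}-\Big(\frac{\log M}{4M}\Big)^{1/2},$$
which implies \eqref{barrierexp} for large $M$.
\end{proof}

\begin{rema}
By Theorem \ref{tupper}, both \eqref{barrier} and \eqref{barrierexp} are sharp up to the constant. On $[0,M]$ the quadratic function that attains \eqref{barrier} has the two structural properties required in \cite{bmv}: it is strictly decreasing, and $s\mapsto\Psi^{-1}(s^2)$ is convex. For the exponential and $M=10^4$, the rule $\alpha=(\log M)/(2M)$ gives $\alpha\approx4.6\cdot10^{-4}$, close to the value $3\cdot10^{-4}$ used in the experiments of \cite{bmv}.
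\end{rema}

\begin{rema}
The proof of \eqref{barrier} uses only one property of the admissible class: together with $V$, it contains every $\widetilde V:D\to[0,M]$ such that $\widetilde V_*\ge V_*$. The same lower bound therefore holds if any number of constraints $\int_D\Psi_k(V)\,dx\le m_k$, with $\Psi_k$ nonincreasing, are imposed simultaneously.
\end{rema}

\end{document}
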